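# Equilibrium Points of Linear Convex Control Problems: a Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faggian, Gozzi and Kort related two notions of steady state for infinite horizon linear convex control problems in Hilbert spaces: stationary solutions of the state–costate system, and stationary solutions of the closed loop equation. We prove their theorem from a single identity on a bounded interval $[0,T]$. One implication follows by letting $T\to+\infty$, the other by letting $T\to0$. The proof uses no Maximum Principle, no Hamilton–Jacobi–Bellman theory and no existence theorem for optimal controls. We assume that the discount rate is positive and exceeds twice the growth exponent of the semigroup, that the state cost has a Lipschitz gradient, and that the control cost has a $C^1$ conjugate. Differentiability of the value function is no longer assumed. One half of the original statement also allows nonpositive discount rates, and we show by example that it fails there. The same identity gives short proofs of the Maximum Principle and of the co-state inclusion, for controls in weighted $L^p$ spaces with $p\ge2$.

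*Key words:* Equilibrium points; Linear convex control; Boundary control; Fenchel inequality; Vintage capital.

*Journal of Economic Literature:* C61, C62, E22.

## 1. Introduction

A steady state of an optimal control problem can be defined in two ways. An *MP-equilibrium point* is a constant solution of the state–costate system of the Maximum Principle, and can be computed from the data. A *CLE-equilibrium point* is a rest point of the closed loop equation, and its definition involves the value function, which is rarely known. The main theorem of Faggian, Gozzi and Kort [FGK, Theorem 4.10] links the two notions. It is what allows them to compute long run distributions of capital over ages.

Their proof rests on a Maximum Principle, on a co-state inclusion, and on the feedback theorem obtained by Dynamic Programming in [FG]. The first two take about nine pages, with separate estimates according to the exponent $p$ of the control space and the position of the discount rate $\lambda$ relative to the growth exponent $\omega$. We show that none of the three is needed. Under Assumptions 3.1 below, which follow from those of [FGK, Theorem 4.10], we obtain:

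- **(a)** the equivalence of the two notions for $\lambda>0$ and every $p\ge1$ (Theorem 4.6). In the passage from CLE- to MP-equilibria we drop two hypotheses of [FGK]: that the value function is differentiable, and that either $p>2$, or $p=2$ and $\omega<0$;
- **(b)** the Maximum Principle and the co-state inclusion for $\lambda>0$ and $p\ge2$, with no distinction between $p=2$ and $p>2$ (Theorems 4.3 and 4.4). The sufficiency part holds for either sign of $\lambda$;
- **(c)** for the vintage capital model with $\lambda>0$, the reduction to a scalar equation given in [FGK, Theorem 5.5]. For nonnegative productivity this yields exactly one CLE-equilibrium, with no regularity hypothesis on the value function (Theorem 5.1).

The implication from MP- to CLE-equilibria is printed in [FGK] without the condition $\lambda>0$. Remark 4.7 shows that the printed statement is false without it, and proves what remains true for $\lambda\le0$.

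Section 2 recalls the economic model and Section 3 the abstract problem. Section 4 contains the basic identity and the general statements, and Section 5 the application. The theorems are proved in the appendices. **The whole proof of the main theorem consists of Subsection 4.1 and Appendix B.**

### 1.1. Literature Review

The model is due to Barucci and Gozzi [BG]. The abstract problem was treated by Dynamic Programming in [FG]. Earlier forms of the Maximum Principle and of the equilibrium equation are in Faggian [F1, F2], by the route later followed in [FGK]. Statement numbers and comments on [FGK] refer to its arXiv version.

Our tools are classical.

- Comparing two trajectories by convexity and integration by parts is Mangasarian's sufficiency argument [M]. An infinite horizon form of it appears in [F1] and [FGK, Appendix A].
- With a constant co-state, this comparison produces the "rotated cost" of turnpike theory, see [GK]. Stationary points of discounted convex problems in finite dimension were studied by Rockafellar [R].
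- Differentiating a convex value function by touching it from above with the cost of a fixed control is the idea of Benveniste and Scheinkman [BS]. For Lipschitz gradients obtained from two-sided quadratic bounds in Hilbert spaces, see [DSW].
- The limit $T\to0$ is a form of the usual proof that a value function is a viscosity supersolution [BC].

The contribution here is the observation that this last argument, carried out only at the rest point and with an arbitrary subgradient, already proves that the constant control is optimal. Fenchel's inequality makes the estimate uniform over all controls. This replaces the feedback theory and the necessary conditions of optimality.

## 2. The investment model with vintage capital

The stock $K(\tau,s)$ of capital of age $s\in(0,\bar s)$ depreciates at rate $\mu>0$ and evolves by
$$\partial_\tau K+\partial_sK+\mu K=u_1(\tau,s),\qquad K(\tau,0)=u_0(\tau),\qquad K(0,\cdot)=x .$$
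The firm chooses investments $u=(u_0,u_1)$, with values in $U=\mathbb R\times L^2(0,\bar s)$, to maximize
$$\int_0^{\infty}e^{-\lambda\tau}\Big[R\Big(\int_0^{\bar s}\alpha(s)K(\tau,s)\,ds\Big)-C(u(\tau))\Big]d\tau,\qquad C(u)=C_0(u_0)+\int_0^{\bar s}c_1(s,u_1(s))\,ds .$$
A star on a convex function denotes its conjugate.

**Assumptions 2.1.**

1. $R$ is concave with Lipschitz derivative, $\alpha\in H^1(0,\bar s)$ and $\alpha(\bar s)=0$.
2. $C_0$ and $c_1(s,\cdot)$ are convex, and their conjugates have derivatives $\varphi_0$ and $\varphi_1(s,\cdot)$.
3. $C$ is proper and lower semicontinuous, and $C^*\in C^1(U)$ with $(C^*)'(w)=\big(\varphi_0(w_0),\varphi_1(\cdot,w_1(\cdot))\big)$.

The last formula says that the supremum defining $C^*$ is taken age by age, as in [FGK, Section 5]. As in that paper, no sign constraint is imposed on $K$.

## 3. The theoretical framework

### 3.1. Notation

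$V$ and $U$ are real separable Hilbert spaces. We write $\langle\cdot,\cdot\rangle$ for the pairing of $V$ with its dual $V'$, and $(\cdot|\cdot)$ for the inner product of $U$. For $1\le r<\infty$, $L^r_\lambda$ is the $L^r$ space on $(0,\infty)$ for the measure $e^{-\lambda\tau}d\tau$. If $\lambda>0$ this measure is finite, so $L^p_\lambda\subset L^r_\lambda$ for $r\le p$.

### 3.2. The abstract problem (P)

Fix $p\ge1$. An initial state $x\in V'$ and a $U$-valued control $u\in L^p_\lambda$ determine the trajectory
$$y(\tau)=e^{\tau A}x+\int_0^\tau e^{(\tau-\sigma)A}Bu(\sigma)\,d\sigma .\tag{3.1}$$
We call $(u,y)$ an admissible pair at $x$, and set
$$J_T(x,u)=\int_0^Te^{-\lambda\tau}\big[g(y)+h(u)\big]d\tau,\qquad J=\lim_{T\to\infty}J_T,\qquad Z(x)=\inf_uJ(x,u).$$
Problem (P) is the minimization of $J(x,\cdot)$. The data are autonomous, so starting at time $0$ is no restriction. For $\lambda>0$ the limit always exists (Subsection 4.1). For $\lambda\le0$ we admit only controls for which it exists in $[-\infty,+\infty]$.

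**Assumptions 3.1.**

1. $A$ generates a strongly continuous semigroup on $V'$ with $\|e^{\tau A}\|\le e^{\omega\tau}$, and $B\in\mathcal L(U,V')$.
2. $g:V'\to\mathbb R$ is convex and Fréchet differentiable, and $g':V'\to V$ is Lipschitz with constant $L$.
3. $h:U\to[0,+\infty]$ is proper, convex and lower semicontinuous, and $h^*\in C^1(U)$.
4. $\lambda>\max\{\omega,2\omega\}$.

Items 1–3 follow from [FGK, Assumptions 3.2], where the condition $h^*(0)=0$ means $\inf h=0$. Our $g,h,Z$ are called $g_0,h_0,Z_0$ there. Our $A^*$, the adjoint of $A$ acting on $V$, is called $A_1^*$.

We use two textbook facts. First, $A^*$ generates the adjoint semigroup, which is strongly continuous, and $(\nu-A^*)^{-1}=\int_0^\infty e^{\sigma(A^*-\nu)}d\sigma$ for $\nu>\omega$ [P, Chapter 1]. Second, by Fenchel's inequality and its equality case [ET, Chapter I], the *gap*
$$\Delta(u,\xi):=h(u)+h^*(-B^*\xi)+(B^*\xi\,|\,u),\qquad u\in U,\ \xi\in V,$$
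satisfies
$$\Delta\ge0,\qquad \Delta(u,\xi)=0\iff u=(h^*)'(-B^*\xi)\iff -B^*\xi\in\partial h(u).\tag{3.2}$$

### 3.3. The investment model as a problem of type (P)

Following [FGK], take $V=\{f\in H^1(0,\bar s):f(\bar s)=0\}$, and extend its elements by zero beyond $\bar s$. Let $e^{\tau A}$ be the dual of the semigroup $[e^{\tau A^*}f](s)=e^{-\mu\tau}f(s+\tau)$, so that $\omega=-\mu$. Put
$$Bu=u_0\delta_0+u_1,\qquad B^*f=(f(0),f),\qquad g(x)=-R(\langle\alpha,x\rangle),\qquad h=C+C^*(0)\ge0 .$$
Then $g'(x)=-R'(\langle\alpha,x\rangle)\alpha$ is Lipschitz. For $\lambda>0$ the constant added to $C$ does not affect the minimization, and Assumptions 2.1 imply Assumptions 3.1.

## 4. Equilibrium points

Assumptions 3.1 hold throughout this section.

### 4.1. A comparison identity

**Lemma 4.1.** *If $r\ge1$ and $\lambda>r\omega$, the map $(x,u)\mapsto y$ is bounded from $V'\times L^r_\lambda$ to $L^r_\lambda$.*

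*Proof.* With $\kappa=\lambda/r-\omega>0$,
$$e^{-\lambda\tau/r}|y(\tau)|\le e^{-\kappa\tau}|x|+\|B\|\int_0^\tau e^{-\kappa(\tau-\sigma)}e^{-\lambda\sigma/r}|u(\sigma)|\,d\sigma,$$
and convolution with an integrable kernel is bounded on $L^r$. ∎

In particular, for $\lambda>0$ every trajectory is in $L^1_\lambda$. Since $g$ has a continuous affine minorant and $h\ge0$, the cost $J$ is then well defined in $(-\infty,+\infty]$.

**Lemma 4.2.** *Let $(u,y)$ and $(u^*,y^*)$ be admissible at $x$ and $x^*$, with $J_T(x^*,u^*)<\infty$. Given $\xi\in V$, let*
$$\pi(\tau)=e^{(T-\tau)(A^*-\lambda)}\xi+\int_\tau^Te^{(\sigma-\tau)(A^*-\lambda)}g'(y^*(\sigma))\,d\sigma,\qquad0\le\tau\le T.\tag{4.1}$$
*Then, with $z=y-y^*$,*
$$\begin{aligned}&J_T(x,u)-J_T(x^*,u^*)+e^{-\lambda T}\langle\xi,z(T)\rangle\\&\qquad=\langle\pi(0),x-x^*\rangle+\int_0^Te^{-\lambda\tau}\big[\Delta(u,\pi)-\Delta(u^*,\pi)+\rho\big]d\tau,\end{aligned}\tag{4.2}$$
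*where $\rho:=g(y)-g(y^*)-\langle g'(y^*),z\rangle$ satisfies $0\le\rho\le\frac L2|z|^2$.*

*Proof.* The function $z$ is given by (3.1) with data $x-x^*$ and $u-u^*$. Substitute this expression in the left side below and apply Fubini's theorem on the bounded triangle $0\le\sigma\le\tau\le T$:
$$\int_0^Te^{-\lambda\tau}\langle g'(y^*),z\rangle\,d\tau+e^{-\lambda T}\langle\xi,z(T)\rangle=\langle\pi(0),x-x^*\rangle+\int_0^Te^{-\lambda\sigma}(B^*\pi\,|\,u-u^*)\,d\sigma .$$
Adding $\int_0^Te^{-\lambda\tau}[h(u)-h(u^*)+\rho]\,d\tau\in(-\infty,+\infty]$ to both sides gives (4.2). The bounds on $\rho$ follow from the convexity of $g$ and the Lipschitz continuity of $g'$. ∎

### 4.2. Maximum Principle for Problem (P)

The next two theorems are not used in the proof of Theorem 4.6. We include them because they also follow quickly from (4.2).

Let $p\ge2$ and $q=p/(p-1)$. An admissible pair $(u^*,y^*)$ is *extremal* if its co-state
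$$\pi(\tau)=\int_\tau^\infty e^{(\sigma-\tau)(A^*-\lambda)}g'(y^*(\sigma))\,d\sigma\tag{4.3}$$
is well defined, belongs to $L^q_\lambda$, and satisfies $-B^*\pi\in\partial h(u^*)$ almost everywhere. Formula (4.3) is the meaning given in [FGK, Definition A.1] to
$$\pi'=(\lambda-A^*)\pi-g'(y^*),\qquad\lim_{T\to\infty}e^{(\omega-\lambda)T}\pi(T)=0 .$$

**Theorem 4.3 (Maximum Principle).** *Let $p\ge2$.*

*(i) If $(u^*,y^*)$ is extremal at $x^*$, then for every $x$ and every admissible $u$*
$$J(x,u)\ge J(x^*,u^*)+\langle\pi(0),x-x^*\rangle .$$
*In particular $u^*$ is optimal and $\pi(0)\in\partial Z(x^*)$.*

*(ii) If $\lambda>0$, every optimal pair is extremal, and $e^{(\omega-\lambda)T}\pi(T)\to0$.*

**Theorem 4.4 (Co-state inclusion).** *Let $p\ge2$ and $\lambda>0$, and let $(u^*,y^*)$ be optimal with co-state $\pi$. For every $\tau\ge0$, $Z$ is Fréchet differentiable at $y^*(\tau)$ and*
$$\partial Z(y^*(\tau))=\{Z'(y^*(\tau))\}=\{\pi(\tau)\}.$$
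*If moreover $h(u)\ge a|u|^p+b$ for some $a>0$ and $b\in\mathbb R$, as assumed in [FGK], then every initial state admits an optimal control, and $Z$ is convex with Lipschitz gradient on $V'$.*

These are [FGK, Theorems 4.5 and 4.6], without the condition $\omega<0$ for $p=2$. That paper also quotes from [FG] the description of $Z$ as the unique classical solution of the Hamilton–Jacobi–Bellman equation. We neither use nor reprove that result.

### 4.3. Equilibrium points

**Definition 4.5** ([FGK, Definition 4.8]). An *MP-equilibrium point* is a triple $(x,\pi,u)\in D(A)\times D(A^*)\times U$ such that
$$Ax+Bu=0,\qquad(\lambda-A^*)\pi=g'(x),\qquad u=(h^*)'(-B^*\pi).$$
A *CLE-equilibrium point* is an $x\in D(A)$ such that $Ax+B(h^*)'(-B^*\xi)=0$ for some $\xi\in\partial Z(x)$.

**Theorem 4.6 (Main theorem).** *Let Assumptions 3.1 hold, with $\lambda>0$ and $p\ge1$.*

*(i) Let $(\bar x,\bar\pi,\bar u)$ be an MP-equilibrium point. Then the constant control $\bar u$ is optimal at $\bar x$, the point $\bar x$ is a CLE-equilibrium point, and*
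$$A\bar x+B(h^*)'\big(-B^*(\lambda-A^*)^{-1}g'(\bar x)\big)=0.\tag{4.4}$$
*Moreover $Z$ is Fréchet differentiable at $\bar x$, and its gradient and only subgradient there is $\bar\pi=(\lambda-A^*)^{-1}g'(\bar x)$.*

*(ii) Let $\bar x$ be a CLE-equilibrium point, and put $\bar\pi=(\lambda-A^*)^{-1}g'(\bar x)$. Then $\big(\bar x,\bar\pi,(h^*)'(-B^*\bar\pi)\big)$ is an MP-equilibrium point, so that all the conclusions of (i) hold.*

*In particular, the CLE-equilibrium points are exactly the solutions of (4.4).*

**Remark 4.7.** Part (ii) of [FGK, Theorem 4.10] assumes $\lambda>0$, while part (i) does not. The assumption is needed there too. Take $V=U=\mathbb R$, $A=\omega=-1$, $B=1$, $p=2$, $-1<\lambda\le0$, and
$$g(x)=-x-\tfrac12k^2,\qquad h(u)=\tfrac12(u+k)^2 .$$
All the hypotheses of that part (i) hold, and the MP-equilibrium point has $\bar x=\bar u=(1+\lambda)^{-1}-k$.

- For $k=0$ the constant control $\bar u\neq0$ is not admissible.
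- For $\lambda=-3/4$ and $k=4$, the control $\bar u=0$ is admissible with cost $0$, but it is not optimal. The admissible control $u=-e^{-\tau/2}$ gives $y=2e^{-\tau}-2e^{-\tau/2}$ and $g(y)+h(u)=-\frac32e^{-\tau}-2e^{-\tau/2}$, so $J(0,u)=-\infty$.

For $\lambda\le0$, equation (4.4) remains true by substitution. The other conclusions of [FGK, Theorem 4.10(i)] remain true if $p\ge2$ and the constants $\bar u,\bar\pi$ belong to $L^p_\lambda,L^q_\lambda$, that is, if they vanish. Indeed the constant pair is then extremal, and Theorem 4.3(i) applies.

## 5. Application to Optimal Investment with Vintage Capital

For $\eta\in\mathbb R$ define
$$\bar\alpha(s)=\int_s^{\bar s}e^{-(\lambda+\mu)(\sigma-s)}\alpha(\sigma)\,d\sigma,$$
$$F(\eta)(s)=\varphi_0(\eta\bar\alpha(0))\,e^{-\mu s}+\int_0^se^{-\mu(s-\sigma)}\varphi_1(\sigma,\eta\bar\alpha(\sigma))\,d\sigma .$$

**Theorem 5.1.** *Let Assumptions 2.1 hold, with $\lambda>0$. The CLE-equilibrium points, which are also the first components of the MP-equilibrium points, are exactly the functions $F(\eta)$ with*
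$$\eta=R'(\langle\alpha,F(\eta)\rangle).\tag{5.1}$$
*At such a point the constant investment $\big(\varphi_0(\eta\bar\alpha(0)),\varphi_1(\cdot,\eta\bar\alpha(\cdot))\big)$ is optimal. If $\alpha\ge0$, there is exactly one equilibrium distribution.*

The scalar reduction and the monotonicity argument come from [FGK, Theorem 5.5 and Remark 5.6]. For quadratic costs, that paper leaves open the possibility of further CLE-equilibria when the value function is not known to be differentiable. Theorem 4.6 excludes them.

## Appendix A. Proofs of Subsection 4.2

Here $p\ge2$. We begin with two observations.

*The co-state.* Let $\lambda>0$. By Lemma 4.1 every trajectory $y^*$ is in $L^2_\lambda$, and hence so is $g'(y^*)$. With $\kappa=\lambda/2-\omega>0$, formula (4.3) gives
$$e^{-\lambda\tau/2}|\pi(\tau)|\le\int_\tau^\infty e^{-\kappa(\sigma-\tau)}e^{-\lambda\sigma/2}|g'(y^*(\sigma))|\,d\sigma .$$
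The right side is bounded, by the Cauchy–Schwarz inequality. It is also square integrable, being the convolution of an $L^2$ function with an $L^1$ kernel. So $\pi$ is well defined, $\pi\in L^2_\lambda\subset L^q_\lambda$, and $e^{(\omega-\lambda)T}|\pi(T)|=O(e^{-\kappa T})$.

*The boundary term.* Splitting (4.3) at $T$ shows that $\pi$ satisfies (4.1) with $\xi=\pi(T)$. In particular $\pi$ is continuous. The term $e^{-\lambda T}\langle\pi(T),z(T)\rangle$ in (4.2) is integrable in $T$:

- for $\lambda>0$, because $\pi,z\in L^2_\lambda$;
- for $\lambda\le0$ and $(u^*,y^*)$ extremal, because $\pi\in L^q_\lambda$ and $z\in L^p_\lambda$. Lemma 4.1 applies here since $p\omega<\omega<\lambda$.

This term therefore tends to $0$ along some sequence $T_n\to\infty$. Limits in (4.2) are taken along such a sequence.

**Proof of Theorem 4.3.** (i) By (3.2), $\Delta(u^*,\pi)=0$ almost everywhere. This also shows that $h(u^*)$ is locally integrable, so Lemma 4.2 applies. The integrand in (4.2) is nonnegative, and the inequality follows in the limit.

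(ii) Let $(u^*,y^*)$ be optimal at $x^*$. Its cost is finite: a constant control in the domain of $h$ has finite cost, because $g$ grows at most quadratically. Fix $N>0$ and put
$$w=(h^*)'(-B^*\pi),\qquad v=(w-u^*)\mathbf 1_{[0,N]} .$$
Since $w$ is continuous, $v\in L^p_\lambda$. Let $z_v\in L^2_\lambda$ be the trajectory starting at $0$ with control $v$, and take $u=u^*+\varepsilon v$ with $0<\varepsilon<1$.

The function $\Delta(\cdot,\pi)$ is convex and vanishes at $w$. Hence $\Delta(u,\pi)\le(1-\varepsilon)\Delta(u^*,\pi)$ on $[0,N]$, while $u=u^*$ afterwards. By (4.2) with $x=x^*$,
$$0\le J(x^*,u)-J(x^*,u^*)\le-\varepsilon\int_0^Ne^{-\lambda\tau}\Delta(u^*,\pi)\,d\tau+\frac L2\varepsilon^2|z_v|^2_{L^2_\lambda}.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $N$ is arbitrary, $\Delta(u^*,\pi)=0$ almost everywhere, and (3.2) concludes the proof. ∎

**Proof of Theorem 4.4.** Let $x^*=y^*(0)$ and $M=L/(2(\lambda-2\omega))$. For every $x$,
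$$0\le Z(x)-Z(x^*)-\langle\pi(0),x-x^*\rangle\le M|x-x^*|^2 .\tag{A.1}$$
The lower bound comes from Theorem 4.3. The upper bound is the limit of (4.2) with $u=u^*$, for which $z=e^{\tau A}(x-x^*)$. This proves the first claim at $\tau=0$. For general $\tau$, apply it to the pair $(u^*,y^*)(\tau+\cdot)$, which is extremal with co-state $\pi(\tau+\cdot)$ and therefore optimal at $y^*(\tau)$.

Now let $h(u)\ge a|u|^p+b$. Subtract from $g$ a continuous affine minorant. By Lemma 4.1 and Fatou's lemma, $J(x,\cdot)$ is a continuous affine functional on $L^p_\lambda$ plus a convex lower semicontinuous functional bounded below by $a|u|^p_{L^p_\lambda}+b/\lambda$. It therefore attains its minimum on this reflexive space.

So (A.1) holds at every $x^*$, with $\pi(0)=Z'(x^*)$. In particular $Z$ has a subgradient everywhere and is convex. Applying (A.1) at $x'$ and then at $x$, we get
$$\langle Z'(x')-Z'(x),k\rangle\le Z(x'+k)-Z(x')-\langle Z'(x),k\rangle\le M|x'-x+k|^2 .$$
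The supremum over $|k|=|x'-x|$ gives $|Z'(x')-Z'(x)|\le4M|x'-x|$. ∎

## Appendix B. Proofs of Subsection 4.3

**Proof of Theorem 4.6.** In case (ii), let $\xi\in\partial Z(\bar x)$ be as in Definition 4.5 and put $\bar u=(h^*)'(-B^*\xi)$. In both cases we then have $A\bar x+B\bar u=0$, and $h(\bar u)<\infty$ by (3.2). The constant control $\bar u$ is admissible. It keeps the state at $\bar x$, because $\int_0^\tau e^{\sigma A}A\bar x\,d\sigma=e^{\tau A}\bar x-\bar x$. Put
$$c=g(\bar x)+h(\bar u),\qquad\bar\pi=(\lambda-A^*)^{-1}g'(\bar x),\qquad M=\frac L{2(\lambda-2\omega)},$$
so that $J(\bar x,\bar u)=c/\lambda$.

We use Lemma 4.2 with $(u^*,y^*)\equiv(\bar u,\bar x)$. For any terminal value $\pi(T)$, formula (4.1) becomes
$$\pi(\tau)=\bar\pi+e^{(T-\tau)(A^*-\lambda)}(\pi(T)-\bar\pi).\tag{B.1}$$

*Step 1: $T\to\infty$.* Choose $\pi(T)=\bar\pi$, so that $\pi\equiv\bar\pi$. Since $z=y-\bar x\in L^1_\lambda$, the boundary term in (4.2) tends to $0$ along some sequence $T_n\to\infty$. Hence, for all $x$ and $u$,
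$$J(x,u)=\frac c\lambda+\langle\bar\pi,x-\bar x\rangle+\int_0^\infty e^{-\lambda\tau}\big[\Delta(u,\bar\pi)-\Delta(\bar u,\bar\pi)+\rho\big]d\tau .$$
For every $u$ the bracket is at least $-\Delta(\bar u,\bar\pi)$. For $u\equiv\bar u$ it equals $\rho\le\frac L2e^{2\omega\tau}|x-\bar x|^2$. Therefore $Z$ is finite, and
$$-\frac{\Delta(\bar u,\bar\pi)}\lambda\le Z(x)-\frac c\lambda-\langle\bar\pi,x-\bar x\rangle\le M|x-\bar x|^2\qquad\text{for all }x\in V'.\tag{B.2}$$

In case (i) we have $\Delta(\bar u,\bar\pi)=0$. Then (B.2) says that $Z(\bar x)=c/\lambda$, that $\bar\pi\in\partial Z(\bar x)$, and that $Z$ has Fréchet derivative $\bar\pi$ at $\bar x$, so that there is no other subgradient. Thus $\bar u$ is optimal and $\bar x$ is a CLE-equilibrium point. Equation (4.4) follows by substitution. This proves (i).

*Step 2: $T\to0$.* In case (ii) we have $\Delta(\bar u,\xi)=0$. Choose $\pi(T)=\xi$. For any admissible pair $(u,y)$ at $\bar x$,
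$$\begin{aligned}J(\bar x,u)&\ge J_T(\bar x,u)+e^{-\lambda T}Z(y(T))\\&\ge J_T(\bar x,u)+e^{-\lambda T}\langle\xi,y(T)-\bar x\rangle+e^{-\lambda T}Z(\bar x)\\&\ge\int_0^Te^{-\lambda\tau}\big[c-\Delta(\bar u,\pi(\tau))\big]d\tau+e^{-\lambda T}Z(\bar x).\end{aligned}$$
The first line holds because $u(T+\cdot)$ is admissible at $y(T)$. The second holds because $\xi\in\partial Z(\bar x)$. The third is (4.2) with the nonnegative terms $\Delta(u,\pi)$ and $\rho$ dropped.

The last expression does not depend on $u$. Taking the infimum over $u$,
$$(1-e^{-\lambda T})Z(\bar x)\ge\int_0^Te^{-\lambda\tau}\big[c-\Delta(\bar u,\pi(\tau))\big]d\tau .$$
By (B.1) and strong continuity, $\sup_{[0,T]}|\pi-\xi|\to0$ as $T\to0$. The function $\Delta(\bar u,\cdot)$ is continuous and vanishes at $\xi$. Dividing by $T$ and letting $T\to0$, we obtain $\lambda Z(\bar x)\ge c$.

Together with $\xi\in\partial Z(\bar x)$ and the upper bound in (B.2), this gives
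$$\frac c\lambda+\langle\xi,k\rangle\le Z(\bar x+k)\le\frac c\lambda+\langle\bar\pi,k\rangle+M|k|^2\qquad\text{for all }k\in V'.$$
Replacing $k$ by $\pm\varepsilon k$ and letting $\varepsilon\to0$, we find $\xi=\bar\pi$. Hence $\bar u=(h^*)'(-B^*\bar\pi)$, and $(\bar x,\bar\pi,\bar u)$ is an MP-equilibrium point. This proves (ii).

The final assertion follows because the solutions of (4.4) are, by definition, the first components of the MP-equilibrium points. ∎

## Appendix C. Proofs of Section 5

**Proof of Theorem 5.1.** For $\nu>-\mu$ the resolvent formula reads
$$[(\nu-A^*)^{-1}f](s)=\int_s^{\bar s}e^{-(\nu+\mu)(\sigma-s)}f(\sigma)\,d\sigma .$$
With $\nu=\lambda$ it gives $(\lambda-A^*)^{-1}g'(x)=-R'(\langle\alpha,x\rangle)\bar\alpha$. With $\nu=0$ it gives, by duality and Fubini's theorem,
$$[-A^{-1}Bu](s)=u_0e^{-\mu s}+\int_0^se^{-\mu(s-\sigma)}u_1(\sigma)\,d\sigma .$$
So $F(\eta)=-A^{-1}B(h^*)'(\eta B^*\bar\alpha)$, which is continuous in $\eta$, and (4.4) becomes $x=F(R'(\langle\alpha,x\rangle))$. The maps $x\mapsto R'(\langle\alpha,x\rangle)$ and $\eta\mapsto F(\eta)$ are mutually inverse between the solutions of this equation and those of (5.1). Theorem 4.6 now gives the first two assertions.

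If $\alpha\ge0$, then $\bar\alpha\ge0$. The functions $\varphi_0$ and $\varphi_1(s,\cdot)$ are nondecreasing, and hence so is $\eta\mapsto\langle\alpha,F(\eta)\rangle$. The right side of (5.1) is then continuous and nonincreasing on $\mathbb R$, so it has exactly one fixed point. ∎
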